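# No shortcuts: the computational limits of PCA along graph paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Path PCA seeks the direction of largest variance among those supported on a path of a directed acyclic graph. It was introduced together with two heuristics, a truncated power method and a sample-and-project scheme. We show that, under standard worst-case hypotheses, both attain the best possible exponent.

For paths of length $k$, one power step from each coordinate captures a $k^{-1/2}$ fraction of the optimal variance. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm guarantees a $k^{-1/2+\gamma}$ fraction, for any $\gamma>0$. This holds even when a path simply selects one variable from each of $k$ groups.

For a covariance of fixed rank $r\ge2$, sampling reaches relative error $\epsilon$ with $O(\epsilon^{-(r-1)/2})$ projections. Under the Strong ETH, no algorithm improves this exponent, whatever polynomial time it spends on the graph. Ordinary sparse PCA, in contrast, is exactly solvable in polynomial time at fixed rank.

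## 1 Introduction

The principal component of a covariance matrix $\widehat\Sigma\succeq0$ on $p$ variables maximizes $x^\top\widehat\Sigma x$ over unit vectors. Restricting the support of $x$ makes the component easier to interpret and to estimate. It also turns an eigenvalue computation into a combinatorial search.

**Graph Path PCA.** Asteris, Kyrillidis, Dimakis, Yi and Chandrasekaran [1] describe the admissible supports by a directed acyclic graph (DAG) $G$ on the variables, with source $S$ and terminal $T$. Let $\mathcal P(G)$ be the set of $S$-$T$ paths, and let $\mathcal X(G)$ be the set of unit vectors whose support is contained in such a path. The problem is

$$
\mathrm{OPT}=\max_{x\in\mathcal X(G)}x^\top\widehat\Sigma x=\max_{\pi\in\mathcal P(G)}\lambda_{\max}(\widehat\Sigma_\pi),\tag{1}
$$

where $\widehat\Sigma_\pi$ is the principal submatrix indexed by $\pi$. We take the variables at $S$ and $T$ to be zero, and do not count them in the length of a path.

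The projection $\mathrm{Proj}(w)\in\arg\max_{x\in\mathcal X(G)}w^\top x$ is a longest path computation, with value $\max_\pi\|w_\pi\|_2$. Two algorithms in [1] are built on it.

- The *graph-truncated power method* iterates $x\leftarrow\mathrm{Proj}(\widehat\Sigma x)$.
- *Sample and project* takes $\widehat\Sigma=VV^\top$ with $V\in\mathbb R^{p\times r}$, and keeps the best of the vectors $\mathrm{Proj}(Vc)$ over random unit vectors $c$.

The statistical guarantee of [1] concerns the exact solution of (1), and the two algorithms are evaluated empirically. *How much better could an efficient algorithm do?*

**Hypotheses.** ETH states that 3SAT on $N$ variables needs time $2^{\Omega(N)}$. The Strong ETH (SETH) states that for every $\zeta>0$, satisfiability of some fixed clause width cannot be decided in time $2^{(1-\zeta)N}$ [12, 13]. We assume both for bounded-error randomized algorithms. An algorithm has *ratio* $R$ if, with probability at least $2/3$, it returns a path of value at least $\mathrm{OPT}/R$. Logarithms are in base 2.

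**Our Contributions:**

1. We determine the optimal approximation exponent in the path length. The power method has ratio $\sqrt k$. Under ETH, no polynomial-time algorithm has ratio $k^{1/2-\gamma}$ (Theorem 1). The range of $k$ runs from a power of $\log\log p$ to almost a power of $p$.
2. We show that every constant ratio is NP-hard (Theorem 2).
3. We determine the optimal accuracy exponent at every fixed rank. It is $(r-1)/2$ under SETH, and sample and project attains it (Theorem 3).

**Related Work.** Wang, Lou and Pananjady [17] analyze the projected power method in the spiked model. They give an average-case lower bound for path sparsity under a secret-leakage planted clique conjecture. Our lower bounds use no average-case assumption.

For ordinary sparse PCA, Chan, Papailiopoulos and Rubinstein [6] give a $\sqrt k$ approximation. They prove NP-hardness for some ratio above 1, and hardness for every constant ratio under the Small-Set Expansion hypothesis. At fixed rank, sparse PCA is exactly solvable in time $O(p^{r+1})$ [3], and sampling in the principal subspace is analyzed in [2]. Our two upper bounds adapt [6] and [2]. The new results are the lower bounds.

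Theorem 1 uses random sets of clauses as variables, as do Dinur and Manurangsi [8] for 2-CSPs. Their instances carry no positive semidefinite structure, and obtaining such structure without losing the exponent is the main difficulty here. We use the container method of Kleitman and Winston [14], in the way Blais and Seth [4] apply it to clique testing.

Theorem 3 draws on constructions of graphs with many parametric shortest paths, due to Carstensen [5], Mulmuley and Shah [15], and Gajjar and Radhakrishnan [10]. There, each level of a recursion with reflected copies resolves one digit of a parameter. Those results count paths and do not bound general algorithms. We need path weights that lie exactly on a parabola and waste almost no precision.

## 2 Arbitrary Covariance – Approximation Ratio

**The layer graph.** A $(p,k,d)$-layer graph [1] has $k$ layers of equal size between $S$ and $T$. Consecutive layers are joined by a $d$-regular bipartite graph, $S$ is joined to the first layer, and the last layer is joined to $T$. We call the graph *complete* if each layer has exactly $d$ vertices. A path then chooses one variable freely from each layer.

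### 2.1 Lower bound

**Theorem 1 (Approximation Lower Bound).** *Assume ETH and fix $\gamma\in(0,1/2)$. No polynomial-time algorithm for (1) has ratio $k^{1/2-\gamma}$ on complete layer graphs. For some $C=C(\gamma)$, this remains true for any prescribed polynomial-time computable $k=k(d)$ with*

$$
(\log\log d)^C\le k\le d^{1/(\log\log d)^C}.
$$

*The same ratio is also unattainable on $(p,k,2)$-layer graphs.*

We start from *gap formulas*. These are 3-CNFs with $N$ clauses, in which each variable occurs in at most $D_0$ clauses. Either the formula is satisfiable, or every assignment violates at least $\eta N$ clauses. Sparsification [13], the quasi-linear PCP theorem [7] and degree reduction [16] give absolute constants $D_0,\eta,c_0$ such that, under ETH, the two cases cannot be distinguished in time $2^{N/(\log N)^{c_0}}$.

The first step constructs unit vectors with average correlation at least $\alpha$ in the satisfiable case. In the other case, every large selection has average correlation at most roughly $\alpha^2$.

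**Lemma 1 (Quadratic Correlation Gap).** *Let $L$ and $k$ be integers with $L_0\le L\le N^{1/50}$ and $k\le2^{N/L^{10}}$, where $L_0$ is a large constant. Put $d=2^{\lceil576N/(\eta L^\gamma)\rceil}$.*

*There is a randomized $\mathrm{poly}(d)$-time algorithm that either correctly declares a gap formula unsatisfiable, or outputs a rational $\alpha\in[L^{-1-\gamma},L^{-1}]$ and $k$ layers of $d$ vectors each. The vectors are nonnegative, have unit norm and rational inner products, and satisfy the following.*

*(i) If the formula is satisfiable, one can choose a vector $b_u$ from each layer $u$ so that $\|\sum_ub_u\|_2^2\ge\alpha k^2$.*

*(ii) Otherwise, with probability at least $0.99$, every such choice and every $y\in\mathbb R^k_{\ge0}$ satisfy*

$$
\Big\|\sum_uy_ub_u\Big\|_2^2\le\beta\|y\|_1^2+\tau\|y\|_2^2,\qquad\beta=\frac{30\alpha}{L},\quad\tau=L^9+4.\tag{2}
$$

*Proof.* See Appendix A. ∎

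This gap depends on $L$ and does not grow with $k$. The second step raises the inner products to a power, which shrinks the first term of (2) and at most doubles the second.

**Lemma 2 (Entrywise Powers).** *Suppose nonnegative unit vectors $b_1,\dots,b_k$ satisfy the inequality in (2) for all $y\ge0$, with $\beta\le1/2$. Then for every integer $s\ge1$, the matrix $(\langle b_u,b_{u'}\rangle^s)_{u,u'}$ has largest eigenvalue at most $k\beta^s+2\tau$.*

*Proof.* The matrix is nonnegative, so it suffices to consider unit vectors $x\ge0$. Put $F_j=\|\sum_ux_ub_u^{\otimes j}\|_2^2$. For each coordinate $z$ of the $(j-1)$-fold tensor power, apply (2) with $y_u=x_ub_u^{\otimes(j-1)}(z)\ge0$. Summing over $z$ gives

$$
F_j\le\beta F_{j-1}+\tau\sum_ux_u^2\|b_u^{\otimes(j-1)}\|_2^2=\beta F_{j-1}+\tau.
$$

Since $F_0=\|x\|_1^2\le k$, the claim follows. ∎

*Proof of Theorem 1.* Set $L=\lceil(\log N)^{(c_0+1)/\gamma}\rceil$ and $C=21(c_0+1)/\gamma^2$, and take $d$ as in Lemma 1. We have $\log\log d=(1+o(1))\log N$. For large $N$, the prescribed $k$ therefore satisfies

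$$
L^{20/\gamma}\le k\le2^{N/L^{10}}.
$$

Attach the vectors of Lemma 1 to the vertices of the complete layer graph, and define

$$
\widehat\Sigma_{vv'}=\langle b_v,b_{v'}\rangle^s,\qquad s=\left\lfloor\frac{\log k}{\log(1/\beta)}\right\rfloor.
$$

Here $s\ge1$, because $1/\beta\le L^3$. The matrix is rational. It is the Gram matrix of the vectors $b_v^{\otimes s}$, so it is positive semidefinite.

Suppose the formula is satisfiable. Once $L^\gamma\ge30$,

$$
\frac{\log(1/\alpha)}{\log(1/\beta)}\le\frac{(1+\gamma)\log L}{(2+\gamma)\log L-\log30}\le\frac{1+\gamma}{2}.
$$

Put equal loadings on the path given by (i). By Jensen's inequality,

$$
\mathrm{OPT}\ge k\alpha^s\ge k^{(1-\gamma)/2}.
$$

Suppose instead that the formula is unsatisfiable. With probability at least $0.99$, Lemma 2 applies to every path, and

$$
\mathrm{OPT}\le1/\beta+2\tau<L^{10}\le k^{\gamma/2}.
$$

An algorithm with ratio $k^{1/2-\gamma}$ thus distinguishes the two cases. Its running time is $\mathrm{poly}(d)=2^{O(N/(\log N)^{c_0+1})}$, which contradicts ETH.

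For degree two, name the vertices of each layer by strings of $\log d$ bits. Replace each complete bipartite graph by $\log d$ stages, the $j$th of which may change only bit $j$. The new vertices carry zero variables. This preserves OPT and gives a degree-two layer graph with $k'\le k\log d$ layers. Taking $k=\lceil(\log d)^{1/\gamma}\rceil$ gives $(k')^{1/2-2\gamma}\le k^{1/2-\gamma}$. Since $\gamma$ is arbitrary, the claim follows. ∎

Weaker hypotheses still exclude smaller ratios, because (1) is exactly multiplicative under a product of graphs.

**Theorem 2 (NP-Hardness).** *Approximating (1) within any constant ratio is NP-hard. For every fixed $\gamma>0$, the ratio $2^{(\log p)^{1-\gamma}}$ is NP-hard under quasi-polynomial-time reductions.*

*Proof.* See Appendix B. ∎

### 2.2 Upper bound

**Proposition 1.** *If all paths of $G$ have length at most $k$, the best of the $p$ vectors $\mathrm{Proj}(\widehat\Sigma e_v)$ has value at least $\mathrm{OPT}/\sqrt k$.*

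*Proof.* Let $A$ be that best value and let $\pi$ be an optimal path. For $v\in\pi$ and $x=\mathrm{Proj}(\widehat\Sigma e_v)$, the Cauchy–Schwarz inequality gives

$$
A\,\widehat\Sigma_{vv}\ge(x^\top\widehat\Sigma e_v)^2\ge\sum_{u\in\pi}\widehat\Sigma_{uv}^2.
$$

In particular $A\ge\widehat\Sigma_{vv}$. Summing over $v\in\pi$ yields $kA^2\ge\|\widehat\Sigma_\pi\|_F^2\ge\mathrm{OPT}^2$. ∎

## 3 Low Rank – Running Time

The input is now $G$, a matrix $V\in\mathbb Z^{p\times r}$ with $\widehat\Sigma=VV^\top$, and an accuracy $\epsilon\in(0,1)$. The task is to find a path of value at least $(1-\epsilon)\mathrm{OPT}$. Up to scaling, $\widehat\Sigma$ is the second-moment matrix of $r$ observations.

### 3.1 Lower bound

**Theorem 3 (Accuracy Lower Bound).** *Assume SETH. Fix $r\ge2$ and $\gamma\in(0,1)$. No algorithm performs this task in time*

$$
O\!\left(p^{(\gamma^2/300)\,r\log p}\cdot\epsilon^{-(1-\gamma)(r-1)/2}\right),
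$$

*even on $(p,k,2)$-layer graphs with entries of $O(\log^2p)$ bits. In particular, time $\mathrm{poly}(p)\cdot\epsilon^{-(1-\gamma)(r-1)/2}$ is impossible.*

We will store a truth assignment in the digits of $r-1$ integers. Different parts of a path read these digits, and the eigenvalue forces the readings to agree. For this, a path must be able to square a long integer while remembering only about one digit.

Fix integers $m,b\ge1$, and put

$$
W=2^{b+m},\qquad D=2^{m+6}W,\qquad\Lambda=D^m.
$$

A *run* is a sequence $z=(z_0,\dots,z_{2^m-1})$ of integers in $[0,W)$. Write each step $t\in\{1,\dots,2^m-1\}$ as $t=2^{i-1}(2q+1)$. Its *level* is $\ell(t)=i\in[m]$, its *sign* is $s_t=(-1)^q$, and its *digit* is

$$
y_t=s_t(z_t-z_{t-1}).
$$

A level is *consistent* if all its steps have the same digit. A run is consistent if all its levels are.

Any $m$ digits in $[0,2^b)$ are realized by a consistent run with $z_0=0$. Indeed, the signs at each level alternate starting with $+$, so each $z_t$ is a subset sum of the digits. The subsets are visited in Gray code order.

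**Lemma 3 (Squaring Along a Path).** *There are efficiently computable integer-valued functions $X_t,Y_t$ such that*

$$
X(z)=\sum_tX_t(z_{t-1},z_t),\qquad Y(z)=\sum_tY_t(z_{t-1},z_t)
$$

*have the following properties.*

*(i) On every run, $\sum_t|X_t|\le\Lambda$ and $\sum_t|Y_t|\le\Lambda^2$.*

*(ii) On every run, $Y\ge X^2$, with equality exactly when the run is consistent.*

*(iii) On consistent runs, $X$ determines all the digits.*

*Proof.* See Appendix C. ∎

When $m\ll b$, we have $\log\Lambda\approx mb$, which is the number of bits stored. This is what makes the exponent sharp.

**Lemma 4 (Realization).** *Let $Q_t(\zeta,\zeta')$, for $t\in[K]$ and symbols $\zeta,\zeta'\in\{0,1\}^\omega$, be symmetric integer $r\times r$ matrices with entries bounded by $U$ in absolute value. In polynomial time one can construct a $(p,k,2)$-layer graph and an integer matrix $V$, with*

$$
p=O\big(4^\omega K(\omega+r^2\log(rU))\big)
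$$

*and entries of $O(\log(rU))$ bits, as follows. Every path determines a sequence $\zeta_0,\dots,\zeta_K$, every sequence arises from a path, and the value of the path is*

$$
rUK-\lambda_{\min}\Big(\sum_tQ_t(\zeta_{t-1},\zeta_t)\Big).
$$

*Proof.* The matrix $rUI-Q_t(\zeta,\zeta')$ is diagonally dominant. It is therefore a nonnegative integer combination of at most $r^2$ matrices of the forms $e_ie_i^\top$ and $(e_i\pm e_j)(e_i\pm e_j)^\top$. Binary expansion writes each coefficient as a sum of $O(\log(rU))$ squares. Padding with zeros, we write the matrix as a sum of $J=O(r^2\log(rU))$ terms $aa^\top$, with $a$ an integer vector.

A vertex in a layer consists of two $\omega$-bit registers and a spare bit. Between consecutive layers, one designated bit is free to change, so the degree is two.

The layers form $K$ phases. Phase $t$ first frees, one at a time, the bits of register $t\bmod2$, after which the registers hold $\zeta_{t-1}$ and $\zeta_t$. It then has $J$ layers entered by freeing only the spare bit. The rows of $V$ on these layers are the $J$ vectors for $Q_t(\zeta_{t-1},\zeta_t)$. All other rows are zero. Finally, $\lambda_{\max}(V_\pi V_\pi^\top)=\lambda_{\max}(V_\pi^\top V_\pi)$. ∎

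*Proof of Theorem 3.* Take a formula of fixed clause width, with $N$ variables and $M=N^{O(1)}$ clauses. Put

$$
\rho=r-1,\qquad\xi=\gamma/4,\qquad b=\big\lceil\sqrt{N/(\xi\rho)}\,\big\rceil,\qquad m=\lceil\xi b\rceil.
$$

Then $N\le\rho mb=(1+o(1))N$. Split the variables into groups of at most $b$, indexed by $(h,i)\in[\rho]\times[m]$. Any integer, reduced modulo $2^b$, specifies an assignment to a group.

**The instance.** A symbol consists of an integer in $[0,W)$ and a flag bit, so $\omega=b+m+1$. The sequence of symbols consists of $M\rho$ runs, indexed lexicographically by a clause $\kappa$ and an index $h\in[\rho]$. It has $K\le M\rho2^m$ steps. Let $X_{\kappa h},Y_{\kappa h}$ be the quantities of Lemma 3 for run $(\kappa,h)$.

Let $P$ count the violations of the following rules within the segment belonging to each clause $\kappa$.

- The first flag is 0.
- The last flag is 1.
- The flag may change only at a step $t$ inside some run $(\kappa,h)$, and only if $y_t$, read as an assignment to group $(h,\ell(t))$, makes a literal of $\kappa$ true.

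For $c=(c_0,\dots,c_\rho)$, define the quadratic form

$$
Q(c)=c_0^2\Big[P+\sum_{\kappa,h}(Y_{\kappa h}-X_{\kappa h}^2)\Big]+\sum_{\kappa,h}(X_{\kappa h}c_0-\Lambda c_h)^2.\tag{3}
$$

It is nonnegative by Lemma 3. On expansion the terms $X_{\kappa h}^2$ cancel, leaving

$$
Q(c)=Pc_0^2+\sum_{\kappa,h}\big(Y_{\kappa h}c_0^2-2\Lambda X_{\kappa h}c_0c_h+\Lambda^2c_h^2\big).
$$

Assign each term $\Lambda^2c_h^2$ to the first step of its run. The matrix of $Q$ is then a sum of integer matrices depending on consecutive symbols, with entries bounded by $U=2\Lambda^2$. Apply Lemma 4, and set $\epsilon=1/(16r^2UK)$.

**Completeness.** Given a satisfying assignment, use consistent runs that encode it, and raise each flag at a permitted step. The bracket in (3) vanishes, and $X_{\kappa h}$ does not depend on $\kappa$. So $Q$ vanishes at $c_0=1$, $c_h=X_{\kappa h}/\Lambda$. Hence $\mathrm{OPT}=rUK$, and every $(1-\epsilon)$-optimal path has $\lambda_{\min}(Q)\le1/(16r)$.

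**Soundness.** Suppose that a sequence has $Q(c)<1/(8r)$ for some unit vector $c$. If $|c_0|<1/(2\sqrt r)$, then $|c_h|\ge1/\sqrt r$ for some $h\ge1$. Since $|X_{\kappa h}|\le\Lambda$, one of the squares in (3) is then at least $\Lambda^2/(4r)$, which is impossible. Hence $c_0^2\ge1/(4r)$, and so $Q(c)<c_0^2/2$.

The bracket in (3) is a nonnegative integer, so it is zero. Thus $P=0$ and all runs are consistent. Moreover, for any two clauses,

$$
Q(c)\ge\tfrac12c_0^2(X_{\kappa h}-X_{\kappa'h})^2,
$$

which forces $X_{\kappa h}=X_{\kappa'h}$. By Lemma 3(iii), all clauses read the same assignment. The flag rules show that this assignment satisfies every clause.

Consequently, decoding the returned path and checking the assignment decides satisfiability.

**Running time.** We have $\log\Lambda=m(b+2m+6)$, so

$$
\tfrac\rho2\log(1/\epsilon)=\rho\log\Lambda+o(N)=(1+\gamma/2+o(1))N.
$$

For large $N$, also $2b\le\log p\le2b+3m+O(\log N)\le3b$. Thus the entries have $O(\log^2p)$ bits, and

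$$
r\log^2p\le18\rho b^2=(72+o(1))N/\gamma.
$$

The logarithm of the running time in the theorem is therefore at most

$$
\big(0.24\gamma+(1-\gamma)(1+\gamma/2)+o(1)\big)N\le(1-\gamma/4)N.
$$

The reduction itself takes time $2^{O(\sqrt N)}$. The saving does not depend on the clause width, which contradicts SETH. ∎

The same reduction, applied to 3SAT, shows that under ETH the exact problem has no $p^{o(\log p)}$-time algorithm even at rank two.

### 3.2 Upper bound

**Proposition 2.** *For fixed $r$, sample and project with $O(\epsilon^{-(r-1)/2})$ samples attains value at least $(1-\epsilon)\mathrm{OPT}$ with probability at least $2/3$.*

*Proof.* Assume $\mathrm{OPT}>0$. Let $x_\star$ be optimal and put $c_\star=V^\top x_\star/\sqrt{\mathrm{OPT}}$. For a unit vector $c$ and $x=\mathrm{Proj}(Vc)$,

$$
\|V^\top x\|_2\ge(Vc)^\top x\ge|(Vc)^\top x_\star|=|\langle c,c_\star\rangle|\sqrt{\mathrm{OPT}}.
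$$

The cap $\langle c,c_\star\rangle\ge\sqrt{1-\epsilon}$ projects onto a ball of radius $\sqrt\epsilon$ in $\mathbb R^{r-1}$. Its probability is therefore $\Omega(\epsilon^{(r-1)/2})$. ∎

## 4 Conclusions

We determined two exponents of Graph Path PCA: $1/2$ for the approximation ratio in the path length, and $(r-1)/2$ for the cost of accuracy at rank $r$. The algorithms of [1] attain both, using the graph only through projections. Better exponents must come from further assumptions on the data or the graph.

The lower bounds are conditional and concern worst-case inputs. Theorem 1 stops just short of $k=p^{\Omega(1)}$, so it does not determine the best ratio as a function of $p$ alone.

## A Proof of Lemma 1 – Quadratic Correlation Gap

Set

$$
w=L^5,\qquad g=\Big\lceil\frac{64N}{\eta w}\Big\rceil,\qquad B=Lg,\qquad a=\lceil g/L^\gamma\rceil,\qquad\alpha=a/B.
$$

For $L_0$ large, we have $64N/L^4\le B\le N$ and $L^{-1-\gamma}\le\alpha\le L^{-1}$. In particular $a\ge B/L^2$. Also $aw\le192N/(\eta L^\gamma)$.

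**Construction.** Draw $B$ *blocks*, each a sequence of $w$ independent uniform clauses. An *item* is a block together with an assignment to its variables that satisfies its clauses. There are at most $B2^{3w}$ items. Two items of different blocks *conflict* if they disagree on a variable.

For each layer $u$, independently draw a uniform set $R_u$ of $a$ blocks. Consider an assignment to the variables of these blocks that satisfies all their clauses. It determines $a$ items. Its vector, indexed by all items, equals $1/\sqrt a$ on these items and zero elsewhere.

A layer has at most $2^{3aw}\le d$ such assignments. If it has none, the formula is unsatisfiable. Otherwise, repeat vectors to obtain exactly $d$.

**Part (i).** Use the restrictions of one satisfying assignment. The vector $\sum_ub_u$ has at most $B$ nonzero coordinates, and their sum is $k\sqrt a$. Its squared norm is at least $k^2a/B=\alpha k^2$.

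For part (ii), assume that every assignment violates at least $\eta N$ clauses. Each failure probability below tends to zero as $L_0$ grows, since $N\ge L_0^{50}$.

**Step 1: properties of the blocks.** With high probability:

(a) For every assignment, fewer than $g$ blocks have fewer than $\eta w/2$ positions holding a violated clause.

(b) For any two distinct blocks, at most two positions of the first hold a clause that shares a variable with the second.

By the Chernoff bound, (a) fails with probability at most

$$
2^{3N}\binom Bg e^{-\eta wg/8}\le2^{3N}\big(eL\,e^{-\eta w/8}\big)^g\le2^{3N}e^{-\eta wg/16}\le2^{3N}e^{-4N}.
$$

Property (b) fails with probability at most $B^2w^3(3D_0w/N)^3=O(N^{-0.4})$. Fix blocks with both properties.

It follows that *every set of items meeting at least $g$ blocks contains an item that conflicts with at least $\eta w/4$ others in the set.* To see this, choose $g$ items from distinct blocks. Form a global assignment by copying each variable from a chosen item that contains it, and set the other variables arbitrarily. By (a), some chosen block has at least $\eta w/2$ violated positions. Its item satisfies these clauses, so at each such position it disagrees with another chosen item. By (b), each other item accounts for at most two positions.

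**Step 2: containers.** Fix a set $H$ of at most $BL$ items, and an ordering of $H$. Given a conflict-free set $I\subseteq H$, start with $F=\emptyset$ and $Z=H$. While $Z$ meets at least $g$ blocks, take the first item of maximum conflict degree in $Z$.

- If it is not in $I$, delete it from $Z$.
- If it is in $I$, move it to $F$ and delete from $Z$ all items that conflict with it.

At the end, $I\subseteq F\cup Z$. By Step 1, $|F|\le f:=4BL/(\eta w)\le g$. So the *container* $F\cup Z$ meets at most $2g$ blocks.

Running the procedure with $F$ in place of $I$ makes the same decisions, so $F$ determines the container. The number of containers is therefore at most

$$
(eBL/f)^f\le w^f\le2^{B/L^3}\le2^{a/L}.
$$

Call layer $u$ *bad for $H$* if one of its vectors has at least $12a/L$ items in $H$. These items are conflict-free. So $R_u$ contains at least $j=\lceil12a/L\rceil$ blocks of a single container. For a fixed container, this has probability at most $\binom aj(2/L)^j\le(e/6)^j\le2^{-j}$. Hence

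$$
\Pr[u\text{ is bad for }H]\le2^{-11a/L}.
$$

**Step 3: properties of the layers.** With high probability:

(c) Every set $H$ of at most $BL$ items has fewer than $L^9$ bad layers.

(d) $|R_u\cap R_{u'}|\le(1+1/L)\alpha a$ whenever $u\ne u'$.

There are at most $(e2^{3w}/L)^{BL}\le2^{3BL^6}$ sets $H$. The layers are independent and $k\le2^{a/L}$. So (c) fails with probability at most

$$
2^{3BL^6}\big(k\,2^{-11a/L}\big)^{L^9}\le2^{3BL^6-10aL^8}\le2^{-7BL^6}.
$$

The intersection size in (d) is hypergeometric, with mean $\alpha a\ge64N/L^8$. The Chernoff bound applies to it [11]. So (d) fails with probability at most $k^2\exp(-21N/L^{10})\le\exp(-19N/L^{10})$.

**Step 4: the inequality.** Assume (c) and (d). Fix a vector $b_u$ from each layer, and fix $y\ge0$. By homogeneity, assume $\|y\|_1=1$. Put $z=\sqrt a\sum_uy_ub_u$, so that $\|z\|_1=a$. We bound $\|z\|_2^2$ by splitting its coordinates into three classes.

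*Coordinates at most $\alpha/L$.* These contribute at most $a\alpha/L$.

*Coordinates in $(\alpha/L,2\alpha]$.* These form a set $H$ of at most $aL/\alpha=BL$ items. By (c), they contribute at most

$$
2\alpha\Big(\frac{12a}L+a\sum_{u\text{ bad}}y_u\Big)\le\frac{24a\alpha}L+2a\alpha L^{9/2}\|y\|_2\le\frac{24a\alpha}L+a\alpha^2+aL^9\|y\|_2^2.
$$

*Coordinates above $2\alpha$.* For a block $i$, let $\bar z_i=\sum_{u:\,i\in R_u}y_u$, which is the sum of $z$ over its items. Then $\sum_i\bar z_i=a$, and (d) gives

$$
\sum_i(\bar z_i-\alpha)^2=\sum_{u,u'}y_uy_{u'}|R_u\cap R_{u'}|-\alpha a\le a\|y\|_2^2+\frac{a\alpha}L.
$$

A block containing a coordinate above $2\alpha$ contributes at most $\bar z_i^2\le4(\bar z_i-\alpha)^2$. This class therefore contributes at most $4a\|y\|_2^2+4a\alpha/L$.

Add the three bounds, divide by $a$, and use $\alpha^2\le\alpha/L$. This gives (2). ∎

## B Proof of Theorem 2 – NP-Hardness

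**A constant gap.** Consider formulas with $N$ clauses, each on three distinct variables, in which every variable occurs in exactly five clauses. For some $\eta'>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\eta'N$ clauses [9].

Use a complete layer graph with one layer per clause and one vertex per satisfying assignment of that clause. Let $b_v$ be the 0/1 vector marking the three (variable, value) pairs of $v$. Put $\widehat\Sigma_{vv'}=\langle b_v,b_{v'}\rangle+1/N$.

On a fixed path, the objective is $q(x)+\langle x,\bar x\rangle^2$, where $q(x)=\|\sum_vx_vb_v\|_2^2$ and $\bar x=\mathbf1/\sqrt N$. By Cauchy–Schwarz, $q(x)\le15\|x\|_2^2$. A satisfying assignment gives $q(\bar x)=15$, and so $\mathrm{OPT}=16$.

In the other case, every path assigns both values to at least $\eta'N/5$ variables. Each of these contributes at most $17/N$ to $q(\bar x)$ instead of $25/N$. So $q(\bar x)\le15-\eta'$. If a unit vector $x\ge0$ has objective at least $16-\xi$, with $\xi<1$, then $\langle x,\bar x\rangle^2\ge1-\xi$ and $\|x-\bar x\|_2\le\sqrt{2\xi}$. Hence

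$$
15-\xi\le q(x)\le15-\eta'+30\sqrt{2\xi}.
$$

This bounds $\xi$ below by a positive constant.

**Products.** Given instances $(G,\widehat\Sigma)$ and $(G',\widehat\Sigma')$, replace each vertex $u$ of $G$ by a copy of $G'$. For each edge $(u,u')$, join the terminal of copy $u$ to the source of copy $u'$. Use the covariance $\widehat\Sigma\otimes\widehat\Sigma'$. We claim that the optimum is $\mathrm{OPT}\cdot\mathrm{OPT}'$.

The tensor product of two optimal vectors attains this value. Conversely, let $a_u$ and $a'_v$ be Gram vectors for the two covariances, and let $x$ be feasible. Its path visits the copies along some $\pi\in\mathcal P(G)$, and follows a path of $G'$ inside each. Put $h_u=\sum_vx_{uv}a'_v$, so that $\|h_u\|_2^2\le\mathrm{OPT}'\sum_vx_{uv}^2$. Applying the definition of OPT to each coordinate of the vectors $h_u$ gives

$$
\Big\|\sum_{u\in\pi}a_u\otimes h_u\Big\|_2^2\le\mathrm{OPT}\sum_{u\in\pi}\|h_u\|_2^2\le\mathrm{OPT}\cdot\mathrm{OPT}'.
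$$

The $j$-fold product of the gap instance thus has $N^{O(j)}$ vertices and gap $2^{\Omega(j)}$. A large constant $j$ proves the first assertion, and $j=\lceil(\log N)^{1/\gamma}\rceil$ proves the second. ∎

## C Proof of Lemma 3 – Squaring Along a Path

**Reflection.** Fix a level $i$ and a step $t$ with $\ell(t)>i$. Put $n=2^{i-1}$. Since $t$ is a multiple of $2^i$, for $0<e\le n$ the steps $t-e$ and $t+e$ exist, have level $\ell(e)$, and have opposite signs.

If all levels below $i$ are consistent, the increments at $t-e$ and $t+e$ cancel for $0<e<n$. Hence

$$
z_{t+n-1}-z_{t-n}=z_t-z_{t-1}.\tag{4}
$$

Define

$$
Z_{t,i}=s_t\big(y_{t+n}z_{t+n-1}-y_{t-n}z_{t-n}\big).
$$

Each of the two products depends on a single pair of consecutive entries of $z$.

Let $\mathbb E_i$ denote the average over the $2^{m-i}$ steps of level $i$, and put $\bar y_i=\mathbb E_iy_t$. When all levels below $i$ are consistent, (4) gives

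$$
Z_{t,i}-\bar y_iy_t=s_t\big[(y_{t+n}-\bar y_i)z_{t+n-1}-(y_{t-n}-\bar y_i)z_{t-n}\big].\tag{5}
$$

**Definitions.** Put $\delta_i=2^mD^{m-i}$, and set

$$
X=\sum_i\delta_i\bar y_i,\qquad Y=\sum_i\delta_i^2\,\mathbb E_iy_t^2+2\sum_{i<j}\delta_i\delta_j\,\mathbb E_jZ_{t,i}.
$$

The factor $2^m$ clears the denominators of the averages. Collecting the terms that depend on $(z_{t-1},z_t)$ therefore defines integer-valued functions $X_t$ and $Y_t$.

**Part (i).** We have $|y_t|<W$ and $\sum_i\delta_i\le\Lambda/(32W)$. The absolute values of the terms of $X$ sum to at most $W\sum_i\delta_i\le\Lambda$. Those of $Y$ sum to at most $2W^2(\sum_i\delta_i)^2\le\Lambda^2$.

**Part (ii).** Expanding $X^2$ gives

$$
Y-X^2=\sum_iE_i,\qquad E_i=\delta_i^2\,\mathbb E_i(y_t-\bar y_i)^2+2\delta_i\sum_{j>i}\delta_j\,\mathbb E_j(Z_{t,i}-\bar y_iy_t).
$$

By (5), $E_i=0$ whenever levels $1,\dots,i$ are consistent. So $Y=X^2$ on consistent runs.

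Otherwise, let $i$ be the first inconsistent level, and put $\Delta=\max_{\ell(t)=i}|y_t-\bar y_i|$. The digits are integers, so $\Delta\ge1/2$. Using (5) and $\sum_{j>i}\delta_j\le2\delta_i/D$,

$$
E_i\ge\delta_i^2\Big(2^{-m}\Delta^2-\frac{8W\Delta}D\Big)\ge\tfrac34\,2^{-m}\Delta^2\delta_i^2.
$$

For $i'>i$, use the crude bound $|Z_{t,i'}-\bar y_{i'}y_t|\le3W^2$. It yields

$$
\sum_{i'>i}E_{i'}\ge-\frac{12W^2}D\sum_{i'>i}\delta_{i'}^2\ge-\frac{24W^2}{D^3}\delta_i^2\ge-\tfrac14\,2^{-m}\Delta^2\delta_i^2.
$$

Hence $Y-X^2>0$.

**Part (iii).** Suppose the digits of two consistent runs first differ at level $i$. That level changes $X$ by at least $\delta_i$ in absolute value. The later levels change it by at most $2W\sum_{j>i}\delta_j\le4W\delta_i/D<\delta_i$. So the two values of $X$ differ. ∎
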